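# Convex H^∞ Optimization with Plant Uncertainty: How Many Worst Case Plants Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In robust frequency domain design one chooses $N$ bounded analytic functions to minimize a performance at the worst frequency and the worst value of an uncertainty parameter. Call a measurable choice of the parameter at each frequency a *plant*. We ask how many plants must be imposed before the design problem has the same value as the robust one. The parameter ranges over a fixed compact set, and the performance is $C^1$, convex and coercive in the design variables. Carathéodory's theorem then gives the bound $2N+1$.

We prove that $N$ plants recover the robust value to any accuracy, that $2N-1$ plants recover it exactly, and that both numbers are best possible. In particular, for $N=1$ there is a single worst case plant, although no concavity in the parameter is assumed. For matrix valued performance the number of plants is replaced by a sum of squared ranks. For multidisk problems, $m$ plants recover at least the fraction $1-1/(2m)$ of the robust value in every dimension. If convexity is weakened to strict subharmonicity, no fixed number of plants suffices, even for $N=1$.

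## 0 Introduction

Helton, Merino and Walker [HMW] treat $H^\infty$ optimization with an uncertainty parameter,

$$\gamma_*=\inf_{f}\ \sup_{\theta}\ \max_{\alpha}\ \Gamma(e^{i\theta},\alpha,f(e^{i\theta})),$$

where $f$ is analytic with values in $\mathbb C^N$. They replace the maximum over $\alpha$ by a maximum over finitely many functions $\alpha_1(e^{i\theta}),\dots,\alpha_m(e^{i\theta})$, which become unknowns in their primal-dual equations. Their $m$ is the number of critical points of $\Gamma$ in $\alpha$, assumed finite. This article asks how large $m$ has to be if the functions $\alpha_r$ are chosen well.

For convex problems there is a classical answer. Carathéodory's theorem, applied at each frequency as in [L], gives $m=2N+1$. This cannot be improved if $f$ is allowed to be any bounded measurable function. We show that analyticity cuts the number roughly in half. For $C^1$ convex coercive performance, **$N$ plants suffice to approach $\gamma_*$, and $2N-1$ plants suffice to attain it. Neither number can be lowered.**

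For example, take three compact convex sets $K_1,K_2,K_3$ in the plane with no common point. They may meet pairwise, so at a single frequency all three are needed to see the conflict. Nevertheless, the circle can be divided into sets $E_1,E_2,E_3$ so that no bounded analytic function maps each $E_j$ almost everywhere into $K_j$. One set per frequency is enough.

The source of the number $N$ is as follows. At a fixed frequency, a change of Lagrange multiplier must satisfy $2N$ real linear equations. A change that oscillates rapidly with the frequency need only have an analytic effect, and this imposes $N$ complex linear equations on a complex amplitude. These have a nonzero solution as soon as more than $N$ constraints are in use.

The duality we start from is standard for convex sets over the circle; see [HH], [AW], [S]. Problems with a prescribed list of competing constraints are studied in [HV] and [DHM]. Our rank bounds are analytic counterparts of those of Barvinok [Ba] and Pataki [Pa], which here would give $r^2\le 2N+1$.

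Several ideas are borrowed:

- Substituting $\zeta^M$ to build analytic discs goes back to Bu and Schachermayer [BS] and Poletsky [Po].
- Leaving a face along a complex line is familiar from the description of Shilov boundaries of convex bodies, due to Bychkov; see [Pw].
- The extreme point argument of §2 is in the manner of de Leeuw and Rudin [dLR].
- The sampling in §4.2 is Maurey's [Pi]; compare [ABMT].

We have not found the bounds $N$ and $2N-1$ in the literature.

Part I treats matrix valued performance. In §2 we obtain optimality conditions with at most $2N-1$ constraints, and in §3 we reduce this to $N$ at an arbitrarily small cost. Part II specializes to scalar performance. In §4 we deduce a Helly theorem for $H^\infty$ and estimate the loss when fewer plants are used. The examples of §5 establish sharpness. Three technical lemmas and the case of real Fourier coefficients are in the Appendix.

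As in [HMW], the uncertainty acts frequency by frequency. A plant is not required to extend analytically to the disk.

# Part I. Semidefinite Multipliers Over H^∞

## 1 Problems, Tests and Multipliers

### 1.1 Notation

We write $\zeta=e^{i\theta}$ for points of the unit circle $\mathbb T$. Integrals and the measure $|E|$ refer to $d\theta/2\pi$. On $\mathbb C^N$ we use the Euclidean norm and the bilinear product $z\cdot w=\sum z_lw_l$.

The spaces $H^\infty_N$ and $A_N$ consist of the bounded analytic $\mathbb C^N$ valued functions and of those that are continuous on the closed disk. The space $H^1_0$ consists of the $H^1$ functions that vanish at $0$. For integrable $\Phi$ set

$$\|\Phi\|_*=\inf_{\phi\in H^1_0}\int|\Phi-\phi|=\sup\Big\{\Big|\int\Phi\cdot f\Big| : f\in H^\infty_N,\ \|f\|_\infty\le1\Big\}.\tag{1}$$

For this duality and other standard facts on Hardy spaces, see [G].

### 1.2 The Optimization Problem

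Let $\mathcal P$ be a nonempty compact metric space. Uncertainty sets that vary with frequency are covered whenever they are continuously parametrized by a fixed $\mathcal P$.

**Definition 1** *A* convex performance *is a continuous function $\Gamma(\zeta,\alpha,z)$ on $\mathbb T\times\mathcal P\times\mathbb C^N$, with nonnegative definite $n\times n$ values, such that*

1. *its first derivatives in $z$ exist and are jointly continuous;*
2. *$v^*\Gamma v$ is convex in $z$ for each $v\in\mathbb C^n$;*
3. *the smallest eigenvalue of $\Gamma$ tends to $\infty$ as $|z|\to\infty$, uniformly in $(\zeta,\alpha)$.*

Except in §5.3, $\Gamma$ is a convex performance. Put $G(\zeta,z)=\max_\alpha\|\Gamma(\zeta,\alpha,z)\|$. The robust problem is to find

$$\textbf{(UNCOPT)}\qquad \gamma_*=\inf_{f\in H^\infty_N}\ \operatorname*{ess\,sup}_\zeta\ G(\zeta,f(\zeta)).$$

Fix $R$ such that $\Gamma>(\gamma_*+1)I$ whenever $|z|>R$. A minimizing sequence is bounded, and suitable convex combinations of its tails converge in $L^2$ and almost everywhere. So there is a minimizer $f_*\in H^\infty_N$, which we fix.

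If $G(\cdot,g)\le\gamma_*$ a.e., then Jensen's inequality and uniform continuity show that the Poisson integrals $g_r$ satisfy

$$\limsup_{r\to1}\ \max_\zeta\, G(\zeta,g_r(\zeta))\le\gamma_*.\tag{2}$$

In particular, replacing $H^\infty_N$ by $A_N$ does not change $\gamma_*$.

**Definition 2** *A* test *$\tau$ is a finite list of Borel functions $(\alpha_r,Q_r)$ on $\mathbb T$, where $\alpha_r(\zeta)\in\mathcal P$ and $Q_r(\zeta)$ is an orthogonal projection in $\mathbb C^n$. At each $\zeta$ some $Q_r$ is nonzero, and the $\alpha_r(\zeta)$ with $Q_r(\zeta)\ne0$ are distinct. The* size *and the* value *of $\tau$ are*

$$\max_\zeta\sum_r(\operatorname{rank}Q_r(\zeta))^2,\qquad \gamma(\tau)=\inf_{f\in H^\infty_N}\operatorname*{ess\,sup}_\zeta\max_r\|Q_r\Gamma(\zeta,\alpha_r,f)Q_r\|.$$

For $n=1$ the size counts the parameter values in use. Always $\gamma(\tau)\le\gamma_*$, and only functions with $\|f\|_\infty\le R$ matter in the infimum.

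### 1.3 Multipliers

**Definition 3** *Let $G(\zeta,a)\le\gamma_*$. A* multiplier at $(\zeta,a)$ *is a family $x=(\Psi_\alpha)_{\alpha\in\mathcal P}$ of nonnegative definite matrices, all but finitely many zero, with*

$$(\gamma_*I-\Gamma(\zeta,\alpha,a))\Psi_\alpha=0\qquad(\alpha\in\mathcal P).$$

*Set $\operatorname{tr}x=\sum\operatorname{tr}\Psi_\alpha$, define the* size *of $x$ by $s(x)=\sum(\operatorname{rank}\Psi_\alpha)^2$, and put*

$$Lx=\Big(\sum_\alpha\operatorname{tr}\Big[\Psi_\alpha\frac{\partial\Gamma}{\partial z_l}(\zeta,\alpha,a)\Big]\Big)_{l=1}^N\in\mathbb C^N.$$

For any $\zeta'$ write $\Gamma_x(\zeta',z)=\sum_\alpha\operatorname{tr}[\Psi_\alpha\Gamma(\zeta',\alpha,z)]$. Convexity gives

$$\Gamma_x(\zeta,z)\ \ge\ \gamma_*\operatorname{tr}x+2\operatorname{Re}\,Lx\cdot(z-a).\tag{3}$$

We need two more facts.

*Subdifferentials.* The subdifferential of the maximum of a compact family of $C^1$ convex functions is the convex hull of the active gradients. Apply this to the functions $v^*\Gamma v$ with $|v|=1$. If $G(\zeta,a)=\gamma_*$, it follows that

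$$\partial_z G(\zeta,a)=\{Lx:\operatorname{tr}x=1\},\tag{4}$$

where $w\in\mathbb C^N$ is identified with the functional $z\mapsto2\operatorname{Re}w\cdot z$.

*Faces.* Let $F(x)$ be the set of multipliers $(\Psi'_\alpha)$ with $\operatorname{ran}\Psi'_\alpha\subset\operatorname{ran}\Psi_\alpha$ for all $\alpha$. This is a closed convex cone containing no line. It spans a real vector space $V(x)$ of dimension $s(x)$, to which $L$ extends linearly. The point $x$ is interior to $F(x)$ in $V(x)$, and every point of $\partial F(x)$ has size less than $s(x)$.

Finally, put

$$\gamma_0=\max_\zeta\min_zG(\zeta,z)\le\gamma_*.$$

We call the problem *regular* if $\gamma_0<\gamma_*$, and *degenerate* otherwise.

## 2 Optimality Conditions with 2N−1 Constraints

**Theorem 1** *Suppose the problem is regular. Then there are a nonzero $\phi\in H^1_0$, a constant $C$, and multipliers $x(\zeta)$ at $(\zeta,f_*(\zeta))$, given by $2N-1$ Borel functions $(\alpha_r,\Psi_r)$, such that almost everywhere*

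1. $Lx(\zeta)=\phi(\zeta)$,
2. $s(x(\zeta))\le2N-1$,
3. $\operatorname{tr}x(\zeta)\le C|\phi(\zeta)|$.

PROOF. *Step 1: the dual set.* Let $U$ be the set of continuous $g:\mathbb T\to\mathbb C^N$ with $\max G(\cdot,g)<\gamma_*$. It is open, convex and disjoint from $A_N$. Regularity and a partition of unity provide some $g_0\in U$. Define

$$\mathcal D=\Big\{\phi\in H^1_0:\ \operatorname{Re}\int\phi\cdot g\le0\ \ \forall g\in U,\quad\operatorname{Re}\int\phi\cdot g_0=-1\Big\}.$$

By the F. and M. Riesz theorem, $H^1_0$ is the space of measures annihilating $A_N$. Separating $U$ from $A_N$ therefore shows that $\mathcal D\neq\emptyset$. As a set of measures, $\mathcal D$ is convex and weak\* closed. It is bounded because $U$ contains a ball about $g_0$. By the Krein–Milman theorem it has an extreme point $\phi$.

*Step 2: a pointwise description.* Let $K_\zeta=\{z:G(\zeta,z)\le\gamma_*\}$, and let

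$$C_\zeta=\{w:\operatorname{Re}w\cdot(z-f_*(\zeta))\le0\ \ \forall z\in K_\zeta\}$$

be its normal cone at $f_*(\zeta)$. Since $\min G(\zeta,\cdot)<\gamma_*$, this cone is generated by the subdifferential when $G(\zeta,f_*(\zeta))=\gamma_*$, and is $\{0\}$ otherwise [R, Corollary 23.7.1]. By (4), $C_\zeta$ is the set of all $Lx$ with $x$ a multiplier at $(\zeta,f_*(\zeta))$.

We claim that $\psi\in H^1_0$ satisfies $\operatorname{Re}\int\psi\cdot g\le0$ on $U$ if and only if $\psi(\zeta)\in C_\zeta$ a.e. Sufficiency follows from $\int\psi\cdot f_*=0$.

For necessity, let $g$ be a measurable selection of $K_\zeta$. By (2), for fixed $t\in(0,1)$ we have $(1-t)g_r+tg_0\in U$ when $r$ is near $1$. Passing to the limit gives $\operatorname{Re}\int\psi\cdot(g-f_*)\le0$. Given a rational point $b\in\mathbb C^N$, take $g=b$ on the set where $b\in K_\zeta$ and $\operatorname{Re}\psi\cdot(b-f_*)>0$, and take $g=f_*$ elsewhere. That set must then be null. Rational points are dense in $K_\zeta$, which has an interior, so the claim follows.

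*Step 3: for almost every $\zeta$, $\phi(\zeta)$ is not interior to $C_\zeta$.* Otherwise there are $\varepsilon>0$ and a set $E$ with $0<|E|<1$ such that

$$(1+w)\phi(\zeta)\in C_\zeta\qquad(\zeta\in E,\ w\in\mathbb C,\ |w|\le\varepsilon).$$

Let $W$ be the analytic function whose real part is the Poisson integral of $1_E$, with $W(0)$ real. Then $u=e^{W^2}$ is bounded, nonconstant, and real a.e. off $E$. Subtract a real constant from $u$ so that $\operatorname{Re}\int u\phi\cdot g_0=0$.

For small $t>0$, both functions $(1\pm tu)\phi$ take values in $C_\zeta$. On $E$ this holds by the choice of $\varepsilon$, and off $E$ it holds because the factors are positive. By Step 2 both functions lie in $\mathcal D$, which contradicts extremality.

*Step 4: counting.* Fix $\zeta$ with $\phi(\zeta)\in C_\zeta\setminus\operatorname{int}C_\zeta$, and choose $x$ of least size with $Lx=\phi(\zeta)$. Then $L$ is injective on $V(x)$, since otherwise we could move along its kernel to $\partial F(x)$. Hence $s(x)\le2N$. If $s(x)=2N$, then $L$ maps a neighborhood of $x$ in $F(x)$ onto a neighborhood of $\phi(\zeta)$, which is impossible. Thus $s(x)\le2N-1$.

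The conditions just verified define a Borel set of tuples $(\zeta,(\alpha_r,\Psi_r)_{r\le 2N-1})$. By the Jankov–von Neumann theorem [K, Theorem 18.1], a Borel relation between Polish spaces has a universally measurable selection. After a change on a null set, the selection is Borel.

Finally, (3) with $z=g_0(\zeta)$ gives $(\gamma_*-\max G(\cdot,g_0))\operatorname{tr}x\le4R|Lx|$, which is assertion 3. □

**Remark 2.1** For $n=1$, after normalization, these are the optimality relations of [HMW, Theorem 3] with $m=2N-1$. In the convex regular case, no hypothesis on the critical points in $\alpha$ is needed.

## 3 Reduction to N Constraints

### 3.1 Approximate certificates

**Definition 4** *Let $\delta>0$. A* $\delta$-certificate *consists of disjoint Borel sets $E_1,\dots,E_k$ and multipliers $x_i$ at points $(\zeta_i,a_i)$, with $|\zeta-\zeta_i|<\delta$ on $E_i$, such that*

$$\|\Phi\|_*+\Big|\int\Phi\cdot a\Big|<\delta t.\tag{5}$$

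*Here $\Phi=\sum1_{E_i}Lx_i$, $a=\sum1_{E_i}a_i$ and $t=\sum|E_i|\operatorname{tr}x_i$. Its* size *is $\max s(x_i)$, and its* support *is $\bigcup E_i$.*

A test *contains* the certificate if, on each $E_i$, it lists every $\alpha$ for which $x_i$ has $\Psi_\alpha\neq0$, together with the projection onto the range of $\Psi_\alpha$. Every certificate is contained in a test of the same size.

**Lemma 3.1** *There is a function $\omega(\delta)$, tending to $0$ with $\delta$, such that $\gamma(\tau)\ge\gamma_*-\omega(\delta)$ whenever $\tau$ contains a $\delta$-certificate.*

PROOF. Let $\omega_0$ be a modulus of continuity of $\Gamma$ in $\zeta$ on $|z|\le R$. Suppose $\|f\|_\infty\le R$ and $f$ has cost $c$ in the test. Then $\Gamma_{x_i}(\zeta,f(\zeta))\le c\operatorname{tr}x_i$ a.e. on $E_i$. By (3), (1) and (5),

$$\begin{aligned}ct&\ge\sum_i\int_{E_i}\Gamma_{x_i}(\zeta_i,f)-\omega_0(\delta)t\\&\ge(\gamma_*-\omega_0(\delta))t+2\operatorname{Re}\int\Phi\cdot(f-a)\\&\ge\big(\gamma_*-\omega_0(\delta)-2(R+1)\delta\big)t.\end{aligned}$$

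Since $t>0$ by (5), the lemma follows. □

**Lemma 3.2** *For every $\delta>0$ there is a $\delta$-certificate. In the degenerate case there is a point $\zeta_0$ such that any arc within distance less than $\delta$ of $\zeta_0$ is the support of one.*

PROOF. In the degenerate case choose $(\zeta_0,a_0)$ with $G(\zeta_0,a_0)=\min_zG(\zeta_0,z)=\gamma_*$. By (4) there is a multiplier with $\operatorname{tr}x=1$ and $Lx=0$. Use it on the whole arc, so that $\Phi=0$.

In the regular case take $x(\zeta)$ and $\phi$ from Theorem 1. Discard the exceptional null set and the set where $|\phi|>\Lambda$. Cut the rest into finitely many Borel sets $E_i$, on each of which $\zeta$, $f_*$, $\phi$ and $\operatorname{tr}x$ vary by less than $1/\Lambda$. Choose $\zeta_i\in E_i$, and put $a_i=f_*(\zeta_i)$ and $x_i=x(\zeta_i)$.

As $\Lambda\to\infty$, we have $\Phi\to\phi$ and $\Phi\cdot a\to\phi\cdot f_*$ in $L^1$, while $t\to\int\operatorname{tr}x>0$. Since $\|\phi\|_*=0$ and $\int\phi\cdot f_*=0$, (5) holds for large $\Lambda$. □

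### 3.2 The reduction step

The next lemma is where the number $N$ appears. A function is *simple* if it is Borel and takes finitely many values.

**Lemma 3.3** *Let $x$ be a multiplier with $s(x)>N$, and let $\varepsilon>0$. There is a simple function $X:\mathbb T\to\partial F(x)$ such that*

$$\Big\|\int X-x\Big\|<\varepsilon,\qquad\|LX-Lx\|_*<\varepsilon.$$

PROOF. Write $F=F(x)$ and $V=V(x)$. It suffices to find an integrable $X$, since it can be approximated in $L^1$ by simple functions with values in $\partial F$.

*Case 1: $F\cap\ker L=\{0\}$.* The complex linear extension of $L$ to $V+iV$ has a nonzero kernel, because $\dim V>N$. Hence there are $p,q\in V$, not both zero, with $Lq=iLp$. Define the nonzero real linear map $S:\mathbb C\to V$ by $Su=(\operatorname{Re}u)p+(\operatorname{Im}u)q$. Then

$$LSu=u\,Lp.$$

Let $\Omega=\{u\in\mathbb C:x+Su\in\operatorname{int}F\}$. This is a convex domain containing $0$.

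We claim that $\Omega$ contains no half plane. If it did, $S$ would map a closed half plane $H$ with $0\in\partial H$ into $F$. As $F$ contains no line, $S$ would vanish on $\partial H$. This forces $Lp=0$, and so $LS=0$. Then $S(H)\subset F\cap\ker L=\{0\}$, contradicting $S\ne0$.

It follows that $\Omega$ lies in a strip or in a sector of opening less than $\pi$. By subordination, a conformal map $u$ of the disk onto $\Omega$ with $u(0)=0$ belongs to $H^1_0$. Its boundary values lie a.e. on $\partial\Omega$. Thus $X=x+Su$ takes values in $\partial F$, has mean $x$, and satisfies $LX-Lx=u\,Lp\in H^1_0$.

*Case 2: there is a nonzero $y\in F$ with $Ly=0$.* Scale $y$ so that $x'=x-y\in\partial F$.

We can write $y=y_++y_-$ with $y_\pm\in\partial F$. If $y\in\partial F$, take $y_\pm=y/2$. Otherwise, since $\dim V\ge2$, there is a line through $y$ in a direction of trace zero. It meets $F$ in a bounded segment, and we take suitable positive multiples of the endpoints. Put $v=Ly_+=-Ly_-$.

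For $0<c<b<\pi$ let

$$k(e^{i\theta})=\frac{2\pi}{\theta\log(b/c)}\quad\text{if }c<|\theta|<b,\qquad k=0\ \text{ elsewhere}.$$

The positive and negative parts $k_\pm$ each have integral $1$. If $h\in H^\infty$ and $\|h\|_\infty\le1$, Cauchy's theorem on a half annulus in the upper half $\theta$-plane gives

$$\Big|\int_{c<|\theta|<b}h(e^{i\theta})\frac{d\theta}{\theta}\Big|\le2\pi.$$

By (1), therefore, $\|k\|_*\le2\pi/\log(b/c)$. Now put

$$X=1_{\{k=0\}}\,x'+k_+y_++k_-y_-.$$

The three terms have disjoint supports, so $X$ takes values in $\partial F$. Moreover,

$$\int X=x-|\{k\ne0\}|\,x',\qquad LX-Lx=kv-1_{\{k\ne0\}}Lx.$$

Take $b$ small and $b/c$ large. □

**Lemma 3.4** *If there is a $\delta$-certificate, then there is one of size at most $N$ with the same support.*

PROOF. For each $i$ with $s(x_i)>N$, take $X_i$ from Lemma 3.3 and replace $x_i$ on $E_i$ by $X_i(\zeta^M)$, where $M$ is a positive integer. This subdivides $E_i$ into finitely many sets, and we retain the point $(\zeta_i,a_i)$ on all of them. The function $\Phi$ changes by

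$$\sum_i1_{E_i}\,(LX_i-Lx_i)(\zeta^M).$$

By Lemma A.1 in the Appendix, the changes in $\|\Phi\|_*$, $\int\Phi\cdot a$ and $t$ have upper limits $O(\varepsilon)$ in absolute value as $M\to\infty$. The implied constant depends only on the original certificate. Since (5) is strict, it survives when $\varepsilon$ is small and $M$ is large. The size has decreased, and finitely many repetitions finish the proof. □

### 3.3 Main result for matrix valued performance

**Theorem 2** *For every convex performance:*

1. *$\gamma_*$ is the supremum of the values of tests of size at most $N$;*
2. *some test of size at most $2N-1$ has value $\gamma_*$. In the degenerate case, size $N$ is enough.*

PROOF. Assertion 1 follows from Lemmas 3.2, 3.4 and 3.1.

For assertion 2 in the regular case, take $(\alpha_r,\Psi_r)$ from Theorem 1 and let $Q_r$ project onto the range of $\Psi_r$. If $f\in H^\infty_N$ has cost $c$ in this test, then (3) gives

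$$c\int\operatorname{tr}x\ \ge\ \gamma_*\int\operatorname{tr}x+2\operatorname{Re}\int\phi\cdot(f-f_*)=\gamma_*\int\operatorname{tr}x.$$

Since $0<\int\operatorname{tr}x<\infty$, we get $c\ge\gamma_*$.

In the degenerate case choose disjoint arcs $I_j$ within distance less than $1/j$ of $\zeta_0$. By Lemmas 3.2 and 3.4, $I_j$ supports a $(1/j)$-certificate of size at most $N$. A single test of size at most $N$ contains all of these, and its value is $\gamma_*$ by Lemma 3.1. □

**Corollary 1** RANK BOUND. *Suppose $\Gamma$ is a convex performance with no uncertainty parameter. Then $\gamma_*$ is the supremum of*

$$\inf_{f\in H^\infty_N}\operatorname*{ess\,sup}_\zeta\|Q(\zeta)\Gamma(\zeta,f(\zeta))Q(\zeta)\|$$

*over Borel projection valued functions $Q$ of rank between $1$ and $\lfloor\sqrt N\rfloor$. For $N\ge4$ this rank bound cannot be lowered.*

PROOF. Apply Theorem 2 with $\mathcal P$ a point. Sharpness is Example 2 in §5. □

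# Part II. Plant Uncertainty

## 4 The Number of Worst Case Plants

### 4.1 Main result for scalar performance

Now let $n=1$. A *plant* is a Borel function $\alpha:\mathbb T\to\mathcal P$. Set

$$\gamma(\alpha_1,\dots,\alpha_m)=\inf_{f\in H^\infty_N}\operatorname*{ess\,sup}_\zeta\max_{r\le m}\Gamma(\zeta,\alpha_r(\zeta),f(\zeta)),\qquad\gamma_m=\sup_{\alpha_1,\dots,\alpha_m}\gamma(\alpha_1,\dots,\alpha_m).$$

**Theorem 3** *For every scalar convex performance:*

1. *$\gamma_N=\gamma_*$. If $\mathcal P$ is path connected, this remains true when only continuous plants are allowed.*
2. *There are $2N-1$ plants with $\gamma(\alpha_1,\dots,\alpha_{2N-1})=\gamma_*$.*

*For each $N\ge2$ there is a scalar convex performance with $\gamma_{N-1}<\gamma_*$. There is also one for which every choice of $2N-2$ plants has value less than $\gamma_*$.*

PROOF. A test of size at most $m$ has the same value as a list of $m$ plants, with repetitions allowed. So Theorem 2 gives everything in 1 and 2 except continuity.

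The plants obtained from a $\delta$-certificate are simple. Off a set of arbitrarily small measure they agree with step functions. When $\mathcal P$ is path connected, they therefore agree with continuous functions off such a set. The integrands in the proof of Lemma 3.1 are bounded, so this modification changes the estimate there by an arbitrarily small amount.

The last two statements are Examples 1 and 3 in §5. □

For $N=1$ the theorem says that

$$\min_{f\in H^\infty}\operatorname*{ess\,sup}_\zeta\max_{\alpha\in\mathcal P}\Gamma(\zeta,\alpha,f(\zeta))=\max_{\alpha(\cdot)}\min_{f\in H^\infty}\operatorname*{ess\,sup}_\zeta\Gamma(\zeta,\alpha(\zeta),f(\zeta)).$$

Thus there is a plant which, even if announced to the designer in advance, is as costly as the entire uncertainty set. This applies to all three performance functions tested in [HMW, §8.2].

**Corollary 2** HELLY'S THEOREM FOR $H^\infty$. *Let $K(\zeta,\alpha)$ be nonempty compact convex subsets of $\mathbb C^N$, continuous in the Hausdorff metric on $\mathbb T\times\mathcal P$. Suppose that for every choice of $N$ plants some $f\in H^\infty_N$ satisfies*

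$$f(\zeta)\in K(\zeta,\alpha_1(\zeta))\cap\dots\cap K(\zeta,\alpha_N(\zeta))\quad\text{a.e.}$$

*Then some $f\in H^\infty_N$ satisfies $f(\zeta)\in\bigcap_{\alpha\in\mathcal P}K(\zeta,\alpha)$ a.e. For $N\ge2$, the number $N$ cannot be replaced by $N-1$, even for balls.*

PROOF. The function $\Gamma=\operatorname{dist}(z,K(\zeta,\alpha))^2$ is a convex performance with $\gamma_N=0$. Hence $\gamma_*=0$, and $f_*$ is the required function. For sharpness, take the sublevel sets in Example 1 at a level strictly between $\gamma_{N-1}$ and $\gamma_*$. □

### 4.2 Using fewer plants

Random sampling of $m$ constraints ordinarily loses a variance term of order $1/m$. An analytic design can exploit only half of that term.

**Theorem 4** *Let $\Gamma$ be a scalar convex performance such that $\Gamma-\kappa|z|^2$ is convex in $z$, where $\kappa>0$. Suppose that whenever $G(\zeta,z)\le\gamma_*$, the vectors $\frac{\partial\Gamma}{\partial z}(\zeta,\alpha,z)$, $\alpha\in\mathcal P$, lie in some ball of radius $\rho$. Then*

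$$\gamma_m\ \ge\ \gamma_*-\frac{\rho^2}{2\kappa m}\qquad(m\ge1).$$

*For each $m$, no factor smaller than $1/2$ is valid for all $N$.*

PROOF. Take a $\delta$-certificate and put $t_i=\operatorname{tr}x_i$, omitting indices with $t_i=0$. Then $x_i/t_i$ is a finitely supported probability measure on $\mathcal P$. Draw $m$ independent samples from it and multiply their empirical measure by $t_i$. The result is a random multiplier of size at most $m$, with trace $t_i$ and mean $x_i$. Realize it as a simple function $X_i$ on $\mathbb T$.

The function $\Xi_i=LX_i-Lx_i$ has mean zero, and $\int|\Xi_i|^2\le t_i^2\rho^2/m$. Split it as $\Xi_i^++\Xi_i^-$ according to the sign of the Fourier index. Replacing $X_i(\zeta)$ by $X_i(\bar\zeta)$ if necessary, we may assume

$$\int|\Xi_i^-|^2\le\frac{t_i^2\rho^2}{2m}.\tag{6}$$

Put $x'(\zeta)=X_i(\zeta^M)$ on $E_i$, and let $\Phi'=\Phi+\sum1_{E_i}\Xi_i^+(\zeta^M)$. Since $\Xi_i^+\in H^1_0$, Lemma A.1 shows that $\Phi'$ satisfies (5) for large $M$.

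Strong convexity adds $\kappa\operatorname{tr}x\,|z-a|^2$ to the right side of (3). Completing the square, we obtain for $\zeta\in E_i$

$$\Gamma_{x'(\zeta)}(\zeta_i,z)\ge\gamma_*t_i+2\operatorname{Re}\Phi'(\zeta)\cdot(z-a_i)-\frac{|\Xi_i^-(\zeta^M)|^2}{\kappa t_i}.$$

Choose $m$ plants that list the support of $x'$, and repeat the proof of Lemma 3.1. This gives

$$\gamma_m\ge\gamma_*-\omega(\delta)-\frac1t\sum_i\int_{E_i}\frac{|\Xi_i^-(\zeta^M)|^2}{\kappa t_i}.$$

By Lemma A.1 and (6), the subtracted sum, including the factor $1/t$, has a limit at most $\rho^2/(2\kappa m)$ as $M\to\infty$. Now let $\delta\to0$. Sharpness follows from (7) below on letting $N\to\infty$. □

**Corollary 3** *For the multidisk performance $\Gamma=|z-g(\zeta,\alpha)|^2$ with $g$ continuous, $\gamma_m\ge(1-\frac1{2m})\gamma_*$ for all $m$ and $N$.*

PROOF. Take $\kappa=1$ and $\rho^2=\gamma_0\le\gamma_*$. □

## 5 Examples

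In Examples 1–3 we write $z=(z_0,z')\in\mathbb C\times\mathbb C^{N-1}$. The performance contains a term $|T\bar\zeta+z_0|^2$ with $T>0$. By the maximum principle,

$$\|T\bar\zeta+f_0\|_\infty\ge T\qquad(f_0\in H^\infty).$$

By Lemma A.2, this term also lets the designer replace the supremum of the remaining cost by nearly its mean.

### 5.1 The number N is needed

**Example 1.** Let $1\le m<N$. Let $e_1,\dots,e_N$ be the unit vertices of a regular simplex centered at $0$ in $\mathbb R^{N-1}$, and put

$$\Gamma=|T\bar\zeta+z_0|^2+|z'-e_\alpha|^2,\qquad\alpha\in\{1,\dots,N\}.$$

Averaging over $\alpha$ shows that $\gamma_*=T^2+1$, attained at $f=0$. In Theorem 4 we may take $\kappa=\rho=1$.

Given $m$ plants, enlarge the set of their values at each $\zeta$, in a Borel way, to exactly $m$ indices. Let $b(\zeta)$ be the centroid of the corresponding vertices. For each of these indices,

$$|b|^2=b\cdot e_\alpha=\vartheta,\qquad\vartheta=\frac{N-m}{m(N-1)}.$$

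Fix $\eta\in(0,1]$ and take $h$ from Lemma A.3. For the selected indices,

$$|h-e_\alpha|^2\le e:=1+|h|^2-\vartheta+|2\operatorname{Re}h-b|,\qquad\int e\le1-\frac\vartheta2+4\eta.$$

The bound on $\|e\|_\infty$ depends only on $N$ and $\eta$. Apply Lemma A.2 and use $f=(f_0,h)$. For all sufficiently large $T$, independently of the plants, we obtain

$$\gamma_m\le\gamma_*-\frac{N-m}{2m(N-1)}+5\eta.\tag{7}$$

In particular, $\gamma_{N-1}<\gamma_*$ when $\eta$ is small.

**Example 2.** Let $r=\lfloor\sqrt N\rfloor\ge2$. Let $B_1,\dots,B_{r^2-1}$ be an orthonormal basis, for the trace inner product, of the traceless Hermitian $r\times r$ matrices. For $u\in\mathbb R^{N-1}$ put $B(u)=\sum_{l<r^2}u_lB_l$, so that $\|B(u)\|\le|u|$. Then

$$\Gamma=\big(|T\bar\zeta+z_0|^2+|z'|^2+1\big)I-2B(\operatorname{Re}z')$$

is a convex performance. Taking the trace gives $\gamma_*=T^2+1$.

A Borel projection of rank less than $r$ can be enlarged to one, $Q$, of rank $r-1$. Define $b(\zeta)$, with its unused coordinates zero, by $B(b)=Q/(r-1)-I/r$. With $\vartheta=1/(r(r-1))$ we have $|b|^2=\vartheta$ and $QB(b)Q=\vartheta Q$. Taking $h$ and $e$ as in Example 1 gives

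$$\|Q\Gamma(\zeta,f_0,h)Q\|\le|T\bar\zeta+f_0|^2+e.$$

For large $T$, all such tests therefore have value at most $\gamma_*-\vartheta/2+5\eta$.

### 5.2 The number 2N−1 is needed for attainment

**Example 3.** Let $N\ge2$. Let $e_1,\dots,e_{2N-1}$ be the unit vertices of a regular simplex centered at $0$ in $\mathbb C^{N-1}=\mathbb R^{2N-2}$, and write $\langle\cdot,\cdot\rangle$ for the real inner product. Let $\chi:\mathbb T\to[0,1]$ be smooth, not identically zero, and supported in a proper closed arc. Put

$$\Gamma=|\bar\zeta+z_0|^2+|z'|^2+1-2\chi(\zeta)\langle z',e_\alpha\rangle.$$

Averaging over $\alpha$ gives $\gamma_*=2$.

Given $2N-2$ plants, let $j(\zeta)$ be the first index they omit at $\zeta$, and put $b=-e_{j(\zeta)}$. Then $\langle b,e_\alpha\rangle=c:=1/(2N-2)$ for every selected $\alpha$. By Runge's theorem, polynomials are dense in $L^1(\chi\,d\theta)$. Choose a vector polynomial $h$ with $\int\chi|h-b|\le\frac c2\int\chi$.

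With $z'=th$ and $t>0$, the cost is at most $|\bar\zeta+f_0|^2+1+e$, where

$$e=t^2|h|^2-2t\chi\,(c-|h-b|).$$

Here $\|e\|_\infty=O(t)$ and $\int e\le-tc\int\chi+O(t^2)$. For small $t$, Lemma A.2 gives a value less than $2$.

Thus no $2N-2$ plants attain $\gamma_*$, although by Theorem 3 already $N$ plants come arbitrarily close.

### 5.3 Convexity is needed

The performance functions of [HMW] are only required to be strictly plurisubharmonic. No analogue of Theorem 3 holds for that class.

**Proposition 1** *Let $N=1$, $m\ge1$ and $\varepsilon>0$. There is a smooth, coercive, real symmetric, strictly subharmonic scalar performance, with $m+1$ parameter values, for which $\gamma_m<\varepsilon\gamma_*$.*

PROOF. Let $k=m+1$ and $p(z)=\prod_{j=1}^k(z-j)$. Let $q_1,\dots,q_k$ be the Lagrange polynomials for the nodes $1,\dots,k$. For small $\sigma>0$ put $\eta=\sigma^{2k}$ and

$$\Gamma(\zeta,\alpha,z)=\big|(\bar\zeta+p(z)/\eta)\,q_\alpha(z)\big|^2+\eta|z|^2.$$

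Since $\sum q_\alpha=1$ and $\|\bar\zeta+p(f)/\eta\|_\infty\ge1$, we have $\gamma_*\ge k^{-2}$.

Given $m$ plants, some index $j$ is omitted by all of them on a set $E$ of measure $1/k$. Let $O$ be the outer function with modulus $\sigma^{1-k}$ on $E$ and modulus $\sigma$ elsewhere, normalized by $O(0)=1$. Put $h=(O-1)/\zeta$, so that $\|\eta h\|_\infty\le2\sigma^{k+1}$.

Define $f=p^{-1}(\eta h)$, using the branch of $p^{-1}$ that sends $0$ to $j$. Then

$$|\bar\zeta+p(f)/\eta|=|O|,\qquad |f-j|\le C\sigma^{k+1},$$

where $C$ denotes constants depending only on $k$. Off $E$ every cost is at most $C\sigma^2$. On $E$ the selected $q_\alpha$ vanish at $j$, so the cost is at most $C(\sigma^4+\eta)$. Hence $\gamma_m\le C\sigma^2$, and it remains to take $\sigma$ small. □

## 6 References

**[ABMT]** K. Adiprasito, I. Bárány, N. H. Mustafa and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. arXiv:1806.08725.

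**[AW]** H. Alexander and J. Wermer. Polynomial hulls with convex fibers. Math. Ann. 271 (1985).

**[Ba]** A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. 13 (1995).

**[BS]** S. Bu and W. Schachermayer. Approximation of Jensen measures by image measures under holomorphic functions and applications. Trans. Amer. Math. Soc. 331 (1992).

**[dLR]** K. de Leeuw and W. Rudin. Extreme points and extremum problems in $H_1$. Pacific J. Math. 8 (1958).

**[DHM]** H. Dym, J. W. Helton and O. Merino. Multidisk problems in $H^\infty$ optimization: a method for analysing numerical algorithms. Indiana Univ. Math. J. 51 (2002).

**[G]** J. B. Garnett. Bounded Analytic Functions. Academic Press, 1981.

**[HH]** J. W. Helton and R. Howe. A bang-bang theorem for optimization over spaces of analytic functions. J. Approx. Theory 47 (1986).

**[HMW]** J. W. Helton, O. Merino and T. E. Walker. $H^\infty$ optimization with plant uncertainty and semidefinite programming. Int. J. Robust Nonlinear Control 8 (1998).

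**[HV]** J. W. Helton and A. Vityaev. Analytic functions optimizing competing constraints. SIAM J. Math. Anal. 28 (1997).

**[K]** A. S. Kechris. Classical Descriptive Set Theory. Springer, 1995.

**[L]** V. L. Levin. Application of E. Helly's theorem to convex programming, problems of best approximation and related questions. Math. USSR Sbornik 8 (1969).

**[Pa]** G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. 23 (1998).

**[Pi]** G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–81.

**[Po]** E. A. Poletsky. Plurisubharmonic functions as solutions of variational problems. Proc. Sympos. Pure Math. 52, Part 1 (1991).

**[Pw]** T. Pawlaschyk. The Bergman-Shilov boundary for subfamilies of $q$-plurisubharmonic functions. arXiv:1411.0033.

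**[R]** R. T. Rockafellar. Convex Analysis. Princeton University Press, 1970.

**[S]** Z. Słodkowski. Polynomial hulls with convex sections and interpolating spaces. Proc. Amer. Math. Soc. 96 (1986).

# Part III. Appendix

## 7 Appendix: Auxiliary Proofs

**Lemma A.1** *Let $E\subset\mathbb T$ be a Borel set and let $\Xi\in L^1$. As $M\to\infty$,*

$$\int_E\Xi(\zeta^M)\to|E|\int\Xi,\qquad\limsup\|1_E\,\Xi(\zeta^M)\|_*\le\|\Xi\|_*.$$

PROOF. The map $\zeta\mapsto\zeta^M$ preserves measure. The first assertion holds for trigonometric polynomials by the Riemann–Lebesgue lemma, and extends by density.

For the second, let $\eta>0$. Choose an analytic polynomial $p$ with $p(0)=0$ and $\|\Xi-p\|_1\le\|\Xi\|_*+\eta$. Then choose a trigonometric polynomial $c$ with $\|1_E-c\|_1\|p\|_\infty\le\eta$. For large $M$ the function $c(\zeta)p(\zeta^M)$ belongs to $H^1_0$, and its $L^1$ distance from $1_E\Xi(\zeta^M)$ is at most $\|\Xi\|_*+2\eta$. □

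**Lemma A.2** *Let $e$ be real and measurable, with $|e-\int e|\le B\le T^2/2$. There is $f_0\in H^\infty$ such that*

$$|T\bar\zeta+f_0|^2+e\le T^2+\int e+\frac{3B^2}{T^2}\quad\text{a.e.}$$

PROOF. Put $u=(\int e-e)/T^2$ and $\lambda=-\int\log(1+u)$. Since $\int u=0$ and $|u|\le1/2$, we have $0\le\lambda\le\int u^2\le B^2/T^4\le1/4$.

Let $O$ be outer with $|O|^2=T^2(1+u)\exp\lambda$ and $O(0)>0$. Then $O(0)=T$, so $f_0=(O-T)/\zeta\in H^\infty$. Since $\exp\lambda\le1+2\lambda$,

$$|T\bar\zeta+f_0|^2=|O|^2\le T^2(1+u)+3T^2\lambda.$$

Adding $e$ gives the result. □

**Lemma A.3** *Let $b:\mathbb T\to\mathbb R^d$ be Borel with $|b|^2=\vartheta\le1$, and let $0<\eta\le1$. There is $h\in H^\infty_d$ with*

$$\|h\|_\infty\le\frac{3\sqrt d}{\eta},\qquad\int|h|^2\le\frac\vartheta2+\frac{3\eta}2,\qquad\int|2\operatorname{Re}h-b|\le2\eta.$$

PROOF. Let $F=\frac12(b+i\tilde b)$, where $\tilde b$ is the conjugate function. Then $\int|F|^2\le\vartheta/2$, and $|\operatorname{Re}F_l|\le1/2$ in the disk. Put $h_l=F_l/(1+\eta F_l)$. From $|1+\eta F_l|\ge1-\eta/2$ we get

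$$|h_l|\le3/\eta,\qquad |h|^2\le(1+3\eta)|F|^2,\qquad |h-F|\le2\eta|F|^2.$$

Integrating the last two inequalities finishes the proof. □

**Real Fourier coefficients.** Suppose, as in [HMW], that a scalar convex performance satisfies $\Gamma(\bar\zeta,\alpha,\bar z)=\Gamma(\zeta,\alpha,z)$. Then the plants in Theorem 3 (assertions 1 and 2) and in Theorem 4 can be taken even: $\alpha_r(\bar\zeta)=\alpha_r(\zeta)$. For even plants, convexity allows $f$ to be taken with real Fourier coefficients.

To see the first statement, write $g^\sharp(\zeta)=\overline{g(\bar\zeta)}$. This operation preserves $U$, $H^1_0$ and $\|\cdot\|_*$. A multiplier at $(\zeta,a)$ is also a multiplier at $(\bar\zeta,\bar a)$, with $Lx$ conjugated.

In the regular case, average to obtain $f_*=f_*^\sharp$ and $g_0=g_0^\sharp$. Take $\phi$ extreme in the nonempty set $\{\phi\in\mathcal D:\phi=\phi^\sharp\}$. In Step 3 of Theorem 1 choose $E$ symmetric, so that $u=u^\sharp$. Carry out all later selections and substitutions on the upper semicircle and reflect them. This at most doubles the arbitrarily small errors in (5).

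In the degenerate case, choose $\zeta_0$ in the closed upper semicircle and the arcs in the open one, and extend the plants evenly.

Sharpness persists under this symmetry. Example 1 is already real symmetric. Example 3 becomes so if $\chi$ is even and vanishes near $\pm1$, and $\bar e_\alpha$ is used in place of $e_\alpha$ on the lower semicircle.
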